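\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title[The price of Markov policies]
{The Price of Markov Policies in Semi-Markov Decision Problems with
Bounded Relative Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimizing the expected utility of a discounted cost generally requires a
policy that remembers the cost already paid. For every convex utility $U$ with
$U(0)=0$ and bounded relative risk aversion, we determine the worst-case factor
lost by Markov policies, as a function of the range of the costs. The answer is
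exact up to constants that depend only on the bound on risk aversion. The Markov
policies may randomize and may use the initial state, the number of jumps and
the elapsed time. In this class of utilities the factor is bounded over all
models if and only if an explicit integral of the marginal utility converges.
For $U(x)=x^p$ with $p>1$ it is of order $(\log H)^{p-1}$, where $H$ is the
ratio of the largest to the smallest relevant cost scale.
\end{abstract}

\maketitle

\section{Introduction}

This article is about the information that a risk-averse controller needs. A
semi-Markov process on a countable state space generates a non-negative
discounted cost $C_\infty$, and the controller minimizes $\EE[U(C_\infty)]$.
Bhabak and Saha \cite{BS} solve this problem by adding the accumulated cost to
the state. They observe that for exponential $U$ the optimal policy does not use
the new coordinate, so that it is an ordinary Markov policy, depending on the
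time and the current state. We ask how much is lost for other utilities if one
insists on an ordinary Markov policy.

We answer this for all convex $U$ with $U(0)=0$ whose relative risk aversion
$xU''(x)/U'(x)$ is bounded. Suppose that expected total costs and the costs of
single sojourns are at most $B$, and that costs below $\ell$ are disregarded
(Definition \ref{price} makes this precise). Then the worst-case factor lost by
the best Markov policy is comparable to
\begin{equation}\label{kappa}
\kappa(\ell,B)=\inf\Bigg\{K\ge1:
\iint\limits_{\substack{\ell<y<x<B\\ U'(x)>K\,U'(y)}}\frac{dx\,dy}{x^2}\le1\Bigg\}.
\end{equation}
For $U(x)=x^p$ with $p>1$ this is of order $(\log(B/\ell))^{p-1}$. So no constant
factor is possible even for the second moment, and even if the policy is
designed for one given initial state. For $U(x)=x\log(e+x)$, on the other hand,
one constant works for all models. For smooth utilities in our class with
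$U'(0)>0$, the change occurs when the relative risk aversion decays like
$1/\log\log x$.

The exponential criterion goes back to Howard and Matheson \cite{HM}. Its
discounted version has time-dependent Markov optimal policies, see \cite{CS} and
the recent study \cite{BPS}. General utilities are treated by state augmentation
in \cite{BR} for discrete time and in \cite{BS,HLG} for semi-Markov processes,
and by finite automata in \cite{BGRRV}. A survey is given in \cite{BJ}. It is
known from examples that access to the accumulated cost can strictly improve a
risk-sensitive criterion, see for instance \cite[Theorem 2]{MT}. Such examples
do not say how large the improvement can be, and two classical results suggest
that it might be bounded. Markov policies reproduce the one-dimensional
marginals of any policy \cite{DS}. Also, replacing dependent non-negative
summands by independent ones increases a moment of order $p\ge1$ of their sum by
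at most a factor depending on $p$ \cite{dlP}. The closest quantitative work that
we know is that of Iancu, Petrik and Subramanian \cite{IPS}, who study how well a
static coherent risk measure can be approximated by a nested one. They compare
two criteria, whereas a lower bound for our question must hold for every Markov
policy, however it was obtained. To our knowledge neither the formula
\eqref{kappa} nor the unboundedness for time-dependent policies and convex power
utilities has appeared before.

The upper bound is attained by a recursive certainty equivalent of
Kreps--Porteus type \cite{KP}, which we analyse with special functions in the
manner of Burkholder's method \cite{Os}. The main difficulty lies in the lower
bound, because a clock can often replace memory: a policy can use one rule for a
while and then switch to another. We prevent this with a birth and death chain
whose sites run at widely separated speeds. In this chain every time-dependent
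policy obeys the same kind of inequality that the series law for resistances
\cite{DoS} gives for time-independent ones.

Section 2 sets up the model and defines the price of Markov policies. Section 3
gives the upper bound up to the $N$th jump. Section 4 extends it to the infinite
horizon, proves the matching lower bound and draws the consequences.

\section{The Control Model}

We use the model of \cite{BS}. It consists of the following data.
\begin{itemize}
\item A countable state space $E$ and, for each $i\in E$, a non-empty Borel set
$A(i)$ of actions.
\item A kernel $Q(ds,j\,|\,i,a)$ on $(0,\infty)\times E$. It is the joint law of
the sojourn time and the next state when action $a$ is taken in state $i$.
\item A cost rate $C(i,a)\in[0,\bar c]$, where $\bar c<\infty$, and a discount
rate $\alpha>0$.
\end{itemize}
Let $T_n$ be the time of the $n$th jump, with $T_0=0$. Let $X_n$ and $A_n$ be the
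state and the action at that time. A sojourn of length $s$ that begins at time
$t$ has discounted cost
\[
c(t,i,a,s)=\frac{C(i,a)}{\alpha}\big(e^{-\alpha t}-e^{-\alpha(t+s)}\big).
\]
We write $c_{n+1}=c(T_n,X_n,A_n,T_{n+1}-T_n)$ and $C_N=\sum_{n=1}^Nc_n$ for
$N\le\infty$.

\begin{definition}
A policy draws $A_n$ from a distribution on $A(X_n)$ that depends measurably on
the history up to $T_n$. It is Markov if this distribution depends only on
$(n,T_n,X_n)$. The sets of all policies and of Markov policies are $\Pi$ and
$\Pi^M$. As in \cite{BS}, a policy of the form $A_n=f(T_n,X_n)$ is called
stationary.
\end{definition}

For $1\le N\le\infty$ put
\[
J_N^\pi(i)=\EE_i^\pi[U(C_N)],\qquad
J_N(i)=\inf_{\pi\in\Pi}J_N^\pi(i),\qquad
J_N^M(i)=\inf_{\sigma\in\Pi^M}J_N^\sigma(i).
\]
The last infimum is taken separately for each $i$, so the Markov policy may
depend on the initial state. All models are required to satisfy the next two
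assumptions, and $U$ is required to satisfy the third.

\begin{assumption}
There are $\delta,\epsilon>0$ such that, for every state and action, the sojourn
time exceeds $\delta$ with probability at least $\epsilon$.
\end{assumption}

\begin{assumption}\label{cont}
For each $i$ the set $A(i)$ is a compact metric space, $C(i,\cdot)$ is
continuous, and $a\mapsto Q(\cdot\,|\,i,a)$ is weakly continuous.
\end{assumption}

\begin{assumption}\label{util}
The function $U:[0,\infty)\to[0,\infty)$ is convex, strictly increasing and
continuously differentiable, with $U(0)=0$. For some $r>1$ the function
$U'(x)/x^{r-1}$ is non-increasing on $(0,\infty)$.
\end{assumption}

For twice differentiable $U$, the last condition says that
$xU''(x)/U'(x)\le r-1$. Assumption \ref{util} implies that for $x,y>0$ and
$z\ge1$,
\begin{equation}\label{basic}
\begin{gathered}
U(x)\le xU'(x)\le rU(x),\qquad U(x)+U(y)\le U(x+y),\\
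U'(zx)\le z^{r-1}U'(x),\qquad zU(x)\le U(zx)\le z^rU(x).
\end{gathered}
\end{equation}

\begin{definition}\label{price}
A model has scale $B$ if $c_1\le B$ almost surely and
$\EE_i^\pi[C_\infty]\le B$, for every initial state $i$ and every policy $\pi$.
For $0\le\ell<B<\infty$ the price of Markov policies is
\[
\mathcal P(\ell,B)=\sup\frac{J^M_\infty(i)}{J_\infty(i)+U(\ell)},
\]
where $0/0=0$ and the supremum is over all models of scale $B$, with any
discount rate, and all their states $i$.
\end{definition}

\begin{remark}
Every model has scale $\bar c/\alpha$, but it may also have a much smaller scale.
For $\ell=0$ the price is the plain worst-case ratio $J^M_\infty/J_\infty$. If
the optimal certainty equivalent $U^{-1}(J_\infty(i))$ is at least $\ell$, the
term $U(\ell)$ changes the ratio by at most a factor $2$.
\end{remark}

We denote the double integral in \eqref{kappa} by $I(K;\ell,B)$, and we set
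$\inf\emptyset=\infty$. If $\kappa=\kappa(\ell,B)$ is finite, then
$I(\kappa;\ell,B)\le1$ by monotone convergence.

\section{Finite Horizon Problem}

Define functions $v_n$ on $[0,\infty)\times E$ by $v_0=0$ and
\begin{equation}\label{rec}
U(v_{n}(t,i))=\min_{a\in A(i)}\sum_j\int
U\big(c(t,i,a,s)+v_{n-1}(t+s,j)\big)\,Q(ds,j\,|\,i,a).
\end{equation}
By induction, $v_{n-1}\le v_n\le e^{-\alpha t}\bar c/\alpha$. By Assumption
\ref{cont} and induction, the expression being minimized is continuous in
$(t,a)$, and $v_n$ is continuous in $t$. Hence there is a measurable minimizer
$f_n(t,i)$, see \cite[Appendix D]{HL}. The recursion does not involve the
accumulated cost.

We shall compare $U(v_N)$ both with the cost of the resulting policy and with the
optimal cost. The first comparison uses the following function.

\begin{lemma}\label{G}
For $m\ge0$ let $G(y,m)=U(y)\min\{1+2rm/y,\,2\}$ if $y>0$, and $G(0,m)=0$. Then
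$G(y,m)\ge U(y)$, the function $G(y,\cdot)$ is concave and non-decreasing, and
for $y,m,c\ge0$,
\[
G(y+c,m)\le G(y,m+c)+2(2r)^{r-1}\big(U(m+c)-U(m)\big).
\]
\end{lemma}

\begin{proof}
Only the last claim needs an argument. Where $2rm<y$ we have
$\partial_yG\le2U'(y)$ and $\partial_mG=2rU(y)/y\ge2U'(y)$. Where $2rm>y$ we have
$\partial_mG=0$ and $\partial_yG=2U'(y)\le2(2r)^{r-1}U'(m)$. So in both regions
\[
\partial_yG-\partial_mG\le2(2r)^{r-1}U'(m).
\]
The function $G$ is continuous. Integrate this inequality along the segment from
$(y,m+c)$ to $(y+c,m)$, which meets the line $2rm=y$ at most once.
\end{proof}

\begin{theorem}\label{finite}
Suppose that Assumptions 1--3 hold. There is a constant $\Gamma$, depending only
on $r$, such that the following hold for all finite $N$ and all $i\in E$.
\begin{itemize}
\item[(a)] The deterministic Markov policy $\sigma=(f_N,f_{N-1},\ldots,f_1)$
satisfies
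\[
J_N^\sigma(i)\le2(2r)^{r-1}\,U(v_N(0,i)).
\]
\item[(b)] If the model has scale $B$, $0\le\ell<B$ and
$\kappa=\kappa(\ell,B)<\infty$, then
\[
U(v_N(0,i))\le\Gamma\kappa\,\big(J_N(i)+U(\ell)\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $m_n=v_{N-n}(T_n,X_n)$, so that $m_N=0$. Let $\EE_n$ denote conditional
expectation given the history up to $T_n$. By \eqref{rec}, under every policy
\begin{equation}\label{step}
U(m_n)\le\EE_n\big[U(c_{n+1}+m_{n+1})\big],
\end{equation}
and equality holds under $\sigma$.

(a) Under $\sigma$, Jensen's inequality gives $\EE_n[c_{n+1}+m_{n+1}]\le m_n$.
Therefore Lemma \ref{G} and the equality in \eqref{step} yield
\[
\EE_n\big[G(C_{n+1},m_{n+1})\big]\le
G(C_n,m_n)+2(2r)^{r-1}\big(U(m_n)-\EE_n[U(m_{n+1})]\big).
\]
Take expectations and sum over $n$. Since $G(0,m_0)=0$ and
$G(C_N,m_N)\ge U(C_N)$, we obtain (a).

(b) We first bound $\bar v=\sup_{t,j}v_N(t,j)$. Start from any $(t,j)$ and use one
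fixed action in each state. Inequality \eqref{step} also holds for this starting
point, and summing it gives
\[
U(v_N(t,j))\le\EE\sum_{n=1}^N\big(U(c_n+m_n)-U(m_n)\big)\le B\,U'(\bar v+B).
\]
If $\bar v\ge B$, it follows from \eqref{basic} that
$U(\bar v)\le r2^{r-1}B\,U(\bar v)/\bar v$. Hence $\bar v\le r2^{r-1}B$ in all
cases. With $\beta=r2^r$ we thus have $c_n+m_n\le\beta B$ almost surely, under
every policy.

For $\ell<y<B$ let
\[
g(y)=\int_y^B\mathbf 1\{U'(z)>\kappa U'(y)\}\,\frac{dz}{z^2},
\]
and let $g(y)=0$ for $y\ge B$. Then $\int_\ell^\infty g=I(\kappa;\ell,B)\le1$. We
claim that
\begin{equation}\label{young}
U'(x)\le g(y)U(x)+(2\beta)^{r-1}\kappa\,U'(y)
\qquad\text{for } y>\ell,\ 0<x\le\beta B.
\end{equation}
Indeed, suppose that $U'(x)>(2\beta)^{r-1}\kappa U'(y)$. Then
$U'(x/(2\beta))>\kappa U'(y)$, and in particular $x/(2\beta)>y$. So the whole
interval $[x/(2\beta),x/\beta]$ contributes to $g(y)$. This gives
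$g(y)\ge\beta/x\ge U'(x)/U(x)$, which proves \eqref{young}.

For $\lambda\ge\ell$ define
\[
w(\lambda)=\exp\Big(\int_\ell^\lambda g\Big)\in[1,e],\qquad
\Psi(\lambda,x)=w(\lambda)U(x)+e(2\beta)^{r-1}\kappa\,U(\lambda).
\]
By \eqref{young}, $\partial_\lambda\Psi\ge\partial_x\Psi$ for almost every
$\lambda>\ell$ and all $x\in(0,\beta B]$. Hence
$\Psi(\lambda,x+c)\le\Psi(\lambda+c,x)$ whenever $x,c\ge0$ and $x+c\le\beta B$.
Together with \eqref{step}, this shows that under every policy $\pi$,
\[
\Psi(\ell+C_n,m_n)\le\EE_n\big[\Psi(\ell+C_n,c_{n+1}+m_{n+1})\big]
\le\EE_n\big[\Psi(\ell+C_{n+1},m_{n+1})\big].
\]
Therefore
\[
U(v_N(0,i))\le\Psi(\ell,m_0)\le
e(2\beta)^{r-1}\kappa\,\EE_i^\pi[U(\ell+C_N)].
\]
Finally $U(\ell+C_N)\le2^{r-1}(U(\ell)+U(C_N))$ by convexity and \eqref{basic}.
Taking the infimum over $\pi$ gives (b) with $\Gamma=e(4\beta)^{r-1}$.
\end{proof}

\section{Infinite Horizon Problem}

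We first pass to the limit in Theorem \ref{finite}. We then show that in the
worst case no Markov policy improves on the resulting bound by more than a
constant factor.

\subsection{Upper Bound}

\begin{theorem}\label{upper}
Suppose that Assumptions 1--3 hold. There is a stationary policy $f(t,i)$ with
the following property. If the model has scale $B$, $0\le\ell<B$ and
$\kappa(\ell,B)<\infty$, then
\[
J^f_\infty(i)\le2(2r)^{r-1}\Gamma\,\kappa(\ell,B)\,\big(J_\infty(i)+U(\ell)\big)
\qquad\text{for all } i\in E.
\]
\end{theorem}

\begin{proof}
Let $v=\lim_nv_n$. The functions minimized in \eqref{rec} are continuous in
$(t,a)$ and increase with $n$. Since $A(i)$ is compact, the minimum and the limit
can be interchanged. Thus \eqref{rec} holds with $v$ on both sides. The limiting
function of $(t,a)$ is lower semicontinuous, so it has a measurable minimizer
$f(t,i)$ \cite[Appendix D]{HL}.

The proof of Theorem \ref{finite}(a), with $m_n=v(T_n,X_n)$, shows that
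$J_N^f(i)\le2(2r)^{r-1}U(v(0,i))$ for every $N$. By monotone convergence the same
bound holds for $J_\infty^f(i)$. Now let $N\to\infty$ in Theorem \ref{finite}(b)
and use $J_N\le J_\infty$.
\end{proof}

\subsection{Lower Bound}

All sojourn times in this subsection equal $1$. Thus $T_n=n$, and under a Markov
policy the state process is a time-inhomogeneous Markov chain.

Our building block is a \emph{corridor} with parameter $\tau\in(0,1]$. Put
\[
L=\lceil128/\tau\rceil,\qquad \eta=16/L^2,\qquad
\omega_j=(\eta/3)^{L+1-j}\quad(1\le j\le L+1).
\]
The corridor has sites $1,\ldots,L+1$ and is entered at site $1$. We call $L+1$
the top.
\begin{itemize}
\item At a site $j\le L$ there are two actions, up and down. With probability
$1-\omega_j$ the process stays at $j$. With probability $\omega_j$ a move is
\emph{attempted}. An attempt \emph{fails} with probability $\eta$. Otherwise it
leads to $j+1$ or $j-1$, according to the action. A successful move down from
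site $1$ is an \emph{exit}.
\item At the top there is one action. With probability $\tau$ the process is
\emph{released}. Otherwise it goes to $L$.
\end{itemize}
A failure, an exit or a release ends the stay in the corridor. This happens with
probability at least $\eta\omega_1$ at each step.

For a given policy let $S$ be the expected number of attempts, let $\nu$ be the
number of visits to the top, and let $\bar\nu=\EE[\nu]$. Then
\begin{equation}\label{ends}
\PP(\text{failure})=\eta S,\qquad\PP(\text{release})=\tau\bar\nu,\qquad
\PP(\text{exit})=1-\eta S-\tau\bar\nu .
\end{equation}
The \emph{round trip} policy chooses up until the top has been visited, and down
afterwards. It has $\nu\le1$, $S\le2L$ and $\bar\nu\ge1-L\eta$. Since
$L\eta\le\tau/8$, it satisfies
\begin{equation}\label{trip}
\tau\bar\nu-\eta S\ge\tau/2 .
\end{equation}
The next lemma shows that for small $\tau$ no Markov policy can imitate the round
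trip. A Markov policy with $\tau\bar\nu\ge\eta S$ that visits the top at all does
so at least $1/(5\tau)$ times on average.

\begin{lemma}\label{corridor}
Under every Markov policy, $\PP(\nu\ge1)\le3\eta S+2\tau\bar\nu$.
\end{lemma}

\begin{proof}
Let $Y_t$, $t=0,1,\ldots$, be the position, with $Y_0=1$. We set $Y_t=0$ once the
stay has ended. Put $F=\PP(\nu\ge1)$.

\emph{Step 1: each site carries more mass than all the sites above it.} We claim
that for $1\le j\le L$ and all $t$,
\begin{equation}\label{mass}
\PP(Y_t>j)\le\tfrac12\PP(Y_t=j).
\end{equation}
This is clear for $t=0$. Since $\tau\ge\eta$, at every site above $j$ the stay ends
in one step with probability at least $\eta\omega_{j+1}=3\omega_j$. So if
\eqref{mass} holds at time $t$, then
\begin{align*}
\PP(Y_{t+1}>j)&\le(1-3\omega_j)\PP(Y_t>j)+\omega_j\PP(Y_t=j)\\
&\le\tfrac12(1-\omega_j)\PP(Y_t=j)\le\tfrac12\PP(Y_{t+1}=j).
\end{align*}

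\emph{Step 2: an energy bound.} Let $Z_t$ be the indicator that the top has been
visited by time $t$, and let $\varphi_t=\EE[Z_{t+1}-Z_t]$. Then
$\sum_t\varphi_t=F$. Define
\[
\rho_t(y)=\PP(Z_t=1\mid Y_t=y),\qquad R_t=\rho_t(Y_t),\qquad
\Delta_t=R_{t+1}-R_t,
\]
with $\rho_t(y)=0$ if $\PP(Y_t=y)=0$. Because the policy is Markov,
\begin{equation}\label{markov}
\EE[Z_t\mid Y_t,Y_{t+1}]=R_t .
\end{equation}
Hence for every function $u$ on $\{0,\ldots,L+1\}$,
\begin{equation}\label{orth}
\EE[u(Y_{t+1})\Delta_t]=\EE[u(Y_{t+1})(Z_{t+1}-Z_t)]=u(L+1)\varphi_t .
\end{equation}
Taking $u=\rho_{t+1}$ gives
\[
\EE[R_{t+1}^2]-\EE[R_t^2]=2\EE[R_{t+1}\Delta_t]-\EE[\Delta_t^2]
\le2\varphi_t-\EE[\Delta_t^2].
\]
Since $R_0=0$, summation yields
\begin{equation}\label{energy}
\sum_t\EE[\Delta_t^2]\le2F .
\end{equation}

\emph{Step 3: the flux through one site.} Fix $j$ with $1\le j\le L$ and put
\[
d_t=\rho_{t+1}(j)-\rho_t(j),\qquad
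D_t(j)=\EE\big[|\Delta_t|;\ Y_t\ne j,\ Y_{t+1}=j\big].
\]
The event $\{Y_t=Y_{t+1}=j\}$ has probability $(1-\omega_j)\PP(Y_t=j)$, and on it
$\Delta_t=d_t$. So \eqref{orth}, with $u$ the indicator of $j$, gives
\begin{equation}\label{drift}
(1-\omega_j)\PP(Y_t=j)\,|d_t|\le D_t(j).
\end{equation}
Let $\chi_t=\mathbf 1\{Y_t>j\}$ and $\Phi_t=\EE[\chi_t(Z_t-\rho_t(j))]$. Then
$\Phi_0=0$, and $\Phi_t\to0$ as $t\to\infty$. Using \eqref{markov} we get
\[
\Phi_{t+1}-\Phi_t=\varphi_t
+\EE\big[(\chi_{t+1}-\chi_t)(R_t-\rho_{t+1}(j))\big]-\PP(Y_t>j)\,d_t .
\]
Three kinds of transition contribute to the middle term. In absolute value, moves
from $j$ to $j+1$ contribute at most $\omega_j\PP(Y_t=j)|d_t|$, and moves from
$j+1$ to $j$ contribute at most $D_t(j)$. Failures and releases above $j$
contribute at most $e_t$, the probability of a failure or release at this step.
By \eqref{mass}, \eqref{drift} and $\omega_j\le1/4$,
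\[
|\Phi_{t+1}-\Phi_t-\varphi_t|
\le\big(\omega_j+\tfrac12\big)\PP(Y_t=j)|d_t|+D_t(j)+e_t\le2D_t(j)+e_t .
\]
Summing over $t$ and using \eqref{ends}, we obtain
\begin{equation}\label{flux}
F\le\eta S+\tau\bar\nu+2\sum_tD_t(j).
\end{equation}

\emph{Step 4: averaging over the sites.} Every visit to the top is preceded by an
attempt, so $\bar\nu\le S$. The expected number of changes of site is therefore
at most $S+\bar\nu\le2S$. The Cauchy--Schwarz inequality and \eqref{energy} give
$\sum_{j=1}^L\sum_tD_t(j)\le2\sqrt{FS}$. Averaging \eqref{flux} over $j$, we find
\[
F\le\eta S+\tau\bar\nu+\frac{4\sqrt{FS}}{L}
\le\eta S+\tau\bar\nu+\frac F2+\frac{8S}{L^2}.
\]
As $16/L^2=\eta$, this is the assertion.
\end{proof}

We now place corridors in series, one for each scale of cost.

\begin{theorem}\label{lower}
Suppose that Assumption \ref{util} holds. There is $\gamma>0$, depending only on
$r$, with the following property. Let $0\le\ell<B<\infty$ and
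$0<K<\kappa(\ell,B)$. Then there are a finite model with unit sojourn times and at
most two actions per state, a state $i$ and a number $N_0$ such that, for all
$\alpha\le1/N_0$ and $N_0\le N\le\infty$, the model has scale $B$, $J_N^M(i)>0$ and
\[
J_N^M(i)\ge\gamma K\big(J_N(i)+U(\ell)\big).
\]
\end{theorem}

\begin{proof}
Put $b=2^{r+2}$ and $\theta=K^{-1/(r-1)}$. If $\theta>1/(8rb)$, then $K$ is bounded
in terms of $r$. In that case take a model with a single sojourn at cost rate $B$
followed by absorption. For $\alpha\le1$ its cost lies in $[B/2,B]$, and the
assertion holds for small $\gamma$. From now on $\theta\le1/(8rb)$.

\emph{Step 1: the parameters.} Let
$\xi(x)=\sup\{y>0:KU'(y)<U'(x)\}$, with $\sup\emptyset=0$. The function $\xi$ is
non-decreasing, and $\xi(x)\le\theta x$ by \eqref{basic}. For $k\ge-1$ put
\[
x_k=Bb^{-k-1},\qquad h_k=\xi(x_k)/x_k\le\theta .
\]
Since $1\le K<\kappa(\ell,B)$,
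\[
1<I(K;\ell,B)=\int_\ell^B\frac{(\xi(x)-\ell)^+}{x^2}\,dx
\le b\sum_{k\ge-1:\ \xi(x_k)>\ell}h_k .
\]
The indices in the last sum form an initial segment, and the terms $k=-1,0$ add up
to at most $1/(4b)$. Hence there is a least $n\ge1$ with
$h_1+\dots+h_n\ge1/(2b)$, and $\xi(x_k)>\ell$ for all $k\le n$. For these $k$ we
have $KU'(\xi(x_k))\le U'(x_k)$, so by \eqref{basic}
\begin{equation}\label{xi}
U(\xi(x_k))\le\xi(x_k)U'(\xi(x_k))\le rh_kU(x_k)/K .
\end{equation}
Put $z_k=2r\theta+h_1+\dots+h_k$ for $0\le k\le n$. Then $1/(2b)\le z_n\le1$. Let
$y_0=x_0$, and for $1\le k\le n$ define
\[
\tau_k=\frac{2rh_k}{z_k}\in(0,1],\qquad
y_k=5\tau_kx_k=\frac{10r}{z_k}\,\xi(x_k),\qquad
q_k=\frac{U(x_k)}{U(x_{k-1})}\le\frac1b .
\]

\emph{Step 2: the model.} There are levels $n,n-1,\ldots,0$ and a cost-free
absorbing state. Level $0$ is a single state with cost rate $y_0$, followed by
absorption. Level $k\ge1$ is a corridor with parameter $\tau_k$. Its cost rate is
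$y_k$ at the top and zero elsewhere. After an exit from level $k$ the process
enters level $k-1$ with probability $q_k$, and after a failure it does so with
probability $2q_k$. In all other cases in which the stay ends, it is absorbed. The
state $i$ is the entrance of level $n$.

By \eqref{ends}, a process that enters level $k$ goes on to level $k-1$ with
probability
\begin{equation}\label{descent}
q_k\,(1+\eta S-\tau_k\bar\nu),
\end{equation}
where $\eta$, $S$ and $\bar\nu$ refer to the corridor of level $k$.

Let $\hat C$ denote the undiscounted total cost. From any state and under any
policy, the expected number of visits to the top of level $k$ is at most
$1/\tau_k$. Hence $\EE[\hat C]\le x_0+5\sum_{k\ge1}x_k\le B$. Also $y_k\le B$ for
all $k$. So the model has scale $B$ for every $\alpha$.

\emph{Step 3: Markov policies.} We show by induction on $k$ that
$\EE[U(\hat C)]\ge U(x_k)$ for every Markov policy started at the entrance of level
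$k$. This is clear for $k=0$.

Let $k\ge1$. By convexity,
$U(y_k\nu)\ge U'(x_k)\big(y_k\nu-x_k\mathbf 1\{\nu\ge1\}\big)$. So Lemma
\ref{corridor} gives
\[
\EE[U(y_k\nu)]\ge x_kU'(x_k)\big(5\tau_k\bar\nu-\PP(\nu\ge1)\big)
\ge3x_kU'(x_k)(\tau_k\bar\nu-\eta S).
\]
The left side is non-negative and $x_kU'(x_k)\ge U(x_k)$. Therefore, whatever the
sign of $\tau_k\bar\nu-\eta S$,
\[
\EE[U(y_k\nu)]\ge U(x_k)(\tau_k\bar\nu-\eta S).
\]
Given the time at which level $k-1$ is entered, the remaining process is governed
by a time-shifted Markov policy, and the induction hypothesis applies to it. Since
$U$ is superadditive, \eqref{descent} gives
\[
\EE[U(\hat C)]\ge U(x_k)(\tau_k\bar\nu-\eta S)
+q_k(1+\eta S-\tau_k\bar\nu)\,U(x_{k-1})=U(x_k).
\]

\emph{Step 4: a policy with memory.} Let $\pi$ make a round trip in each level that
it enters, and let $P_k$ be the probability that it enters level $k$. By
\eqref{trip}, \eqref{descent} and Bernoulli's inequality,
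\[
P_{k-1}\le P_k\,q_k\Big(1-\frac{rh_k}{z_k}\Big)
\le P_k\,q_k\Big(\frac{z_{k-1}}{z_k}\Big)^r .
\]
Thus $P_{k-1}\le P_k/b$, and
\[
P_k\le\frac{U(x_n)}{U(x_k)}\Big(\frac{z_k}{z_n}\Big)^r
\le\frac{U(x_n)}{U(x_k)}\,(2bz_k)^r .
\]
For $k\ge1$, \eqref{basic} and \eqref{xi} give
$U(y_k)\le(10r/z_k)^r\,rh_kU(x_k)/K$. For $k=0$ we have $z_0=2r\theta$ and
$\theta^r\le1/K$. Since $h_1+\dots+h_n\le1$, it follows that
\begin{equation}\label{sum}
\sum_{k=0}^nP_kU(y_k)\le\big(r(20rb)^r+(4rb)^r\big)\frac{U(x_n)}K .
\end{equation}
If $d$ is the last level entered, then $\hat C\le\sum_{k\ge d}y_k$. By convexity and
\eqref{basic},
\[
U(\hat C)\le\sum_{k\ge d}2^{-(k-d+1)}U(2^{k-d+1}y_k)
\le\sum_{k\ge d}2^{r(k-d+1)}U(y_k).
\]
Moreover $\PP(d=k-m)\le P_{k-m}\le b^{-m}P_k$ for $0\le m\le k$. As $2^r/b=1/4$, we
obtain $\EE_i^\pi[U(\hat C)]\le2^{r+1}\sum_kP_kU(y_k)$. Also
$U(\ell)\le U(\xi(x_n))\le rU(x_n)/K$ by \eqref{xi}. Since $C_N\le\hat C$,
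\eqref{sum} now shows that for all $N$ and $\alpha$,
\begin{equation}\label{good}
J_N(i)+U(\ell)\le\Gamma'\,U(x_n)/K,
\end{equation}
where $\Gamma'$ depends only on $r$.

\emph{Step 5: discount and horizon.} Let $T$ be the absorption time, and let $\mu$
be the least value of $\eta\omega_1/2$ among the $n$ corridors. Under every policy,
absorption occurs at each step with probability at least $\mu$. Hence
$\EE[T^{r+1}]\le\Gamma''\mu^{-r-1}$, where $\Gamma''$ depends only on $r$. We have
$\hat C\le BT$, and $C_N\ge e^{-\alpha T}\hat C$ on $\{T\le N\}$. So by
\eqref{basic},
\[
U(\hat C)-U(C_N)\le\big(r\alpha T+\mathbf 1\{T>N\}\big)U(\hat C)
\le\Big(r\alpha+\frac1N\Big)T^{r+1}U(B).
\]
Choose
\begin{equation}\label{N0}
N_0=2(r+1)\Gamma''\mu^{-r-1}\,U(B)/U(x_n).
\end{equation}
If $\alpha\le1/N_0$ and $N\ge N_0$, then Step 3 gives $J_N^M(i)\ge U(x_n)/2$.
Together with \eqref{good}, this proves the theorem.
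\end{proof}

Theorems \ref{upper} and \ref{lower} combine to give the main result.

\begin{theorem}\label{main}
Suppose that Assumption \ref{util} holds. There are constants
$0<\gamma_1\le\gamma_2<\infty$, depending only on $r$, such that for all
$0\le\ell<B<\infty$,
\[
\gamma_1\,\kappa(\ell,B)\le\mathcal P(\ell,B)\le\gamma_2\,\kappa(\ell,B).
\]
The same bounds hold if the supremum in Definition \ref{price} is restricted to
finite models with unit sojourn times.
\end{theorem}

In particular, we can say exactly which utilities in our class allow the
accumulated cost to be dropped at a bounded price.

\begin{corollary}\label{criterion}
Under Assumption \ref{util} the following are equivalent.
\begin{itemize}
\item[(a)] There is a constant $\Lambda$ such that
$J^M_\infty(i)\le\Lambda J_\infty(i)$ for every finite model and every state $i$.
\item[(b)] There is a constant $\Lambda$ such that every model has a stationary
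policy $f(t,i)$ with $J^f_\infty(i)\le\Lambda J_\infty(i)$ for all $i$.
\item[(c)] For some $K\ge1$,
\[
\iint\limits_{\substack{0<y<x<\infty\\U'(x)>K\,U'(y)}}\frac{dx\,dy}{x^2}<\infty .
\]
\end{itemize}
Suppose in addition that $U$ is twice continuously differentiable on $(0,\infty)$,
and put $\mathcal R(x)=xU''(x)/U'(x)$. The three conditions hold if $U'(0)>0$ and
$\mathcal R(x)\log\log x$ stays bounded as $x\to\infty$. They fail if
$\mathcal R(x)\log\log x\to\infty$.
\end{corollary}

\begin{proof}
If (c) holds, then $I(K;0,\infty)\le1$ for large $K$, by dominated convergence. So
$\kappa(0,B)$ is bounded in $B$, and Theorem \ref{upper} gives (b). Clearly (b)
implies (a). If (c) fails, then for each $K$ there is a finite $B$ with
$I(K;0,B)>1$. So $\kappa(0,B)$ is unbounded, and (a) fails by Theorem \ref{lower}.

For the last two claims we use $\log(U'(x)/U'(y))=\int_y^x\mathcal R(u)\,du/u$.
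Suppose that $\mathcal R(x)\le m/\log\log x$ for large $x$, where $m>0$. Take
$K=e^{4m}$ and $y=x/(\log x)^2$. Then $U'(x)\le KU'(y)$ for large $x$. So for large
$x$ the inner integral in (c) is at most $1/(x\log^2x)$, which is integrable. If
$U'(0)>0$, the inner integral vanishes for small $x$, and (c) follows.

Suppose instead that $\mathcal R(x)\log\log x\to\infty$. Then
$U'(x)/U'(x/\log x)\to\infty$. So for every $K$ the inner integral is eventually at
least $1/(x\log x)$, and (c) fails.
\end{proof}

\begin{corollary}\label{power}
Let $U(x)=x^p$ with $p>1$.
\begin{itemize}
\item[(a)] For $0<\ell<B<\infty$, the price $\mathcal P(\ell,B)$ lies between two
positive multiples of $(1+\log(B/\ell))^{p-1}$, with factors depending only on $p$.
\item[(b)] There is $\gamma_p>0$ such that for every sufficiently large $m$ there are
a finite model with unit sojourn times and a state $i$ for which $J_N^M(i)>0$ and
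\[
J^M_N(i)\ge\gamma_p\Big(\frac{\log m}{\log\log m}\Big)^{p-1}J_N(i)
\qquad\text{whenever }\alpha\le1/m,\ m\le N\le\infty .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Take $r=p$ and $\theta=K^{-1/(p-1)}$. The inequality $U'(x)>KU'(y)$ means
$y<\theta x$.

(a) With $H=B/\ell$, direct integration gives
\[
\theta\big(\log(\theta H)-1\big)\le I(K;\ell,B)\le\theta\log H .
\]
The right side is at most $1$ for $\theta=1/(1+\log H)$. The left side exceeds $1$
for $\theta=2/\log H$ when $H$ is large. So $\kappa(\ell,B)$ is comparable to
$(1+\log H)^{p-1}$, and Theorem \ref{main} applies.

(b) Here $\kappa(0,1)=\infty$, so Theorem \ref{lower} applies with $\ell=0$, $B=1$ and
any large $K$. In its proof $h_k=\theta$, $n\le1/\theta$ and $\tau_k\ge\theta$. Thus
every corridor has $L\le129/\theta$, and $U(B)/U(x_n)=b^{p(n+1)}$. By \eqref{N0},
$\log N_0=O(\theta^{-1}\log\theta^{-1})$. Hence $N_0\le m$ if $\theta^{-1}$ is a
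small enough multiple of $\log m/\log\log m$.
\end{proof}

\begin{remark}
We close with some comments on the scope of the results.
\begin{enumerate}
\item The lower bound holds for each Markov policy, and hence also for a Markov
policy drawn at random at time $0$. The policy that beats them is deterministic. It
remembers only whether it has paid in the current level.
\item For $U(x)=x^p$ the limit of \eqref{rec} satisfies
$v(t,i)=e^{-\alpha t}v(0,i)$, so the policy of Theorem \ref{upper} can be chosen
independent of $t$. For these utilities the clock and randomization therefore do not
improve the worst-case order in Corollary \ref{power}(a).
\item A condition of the same form as Corollary \ref{criterion}(c) occurs in
Lorentz's study \cite{Lo} of when an Orlicz space coincides with a Lorentz space.
That theory is not used here.
\item Bounded relative risk aversion cannot simply be omitted. For $U(x)=e^x-1$
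condition (c) fails, although Markov policies are optimal \cite{BS}. Concave
utilities are not covered by our results.
\item Theorem \ref{main} is sharp in terms of the cost range $(\ell,B)$. Corollary
\ref{power}(b) gives a lower bound in terms of the horizon or the discount rate
alone, and we have not proved a matching upper bound in those terms.
\end{enumerate}
\end{remark}

\end{document}
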